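# A Short Convergence Proof for Directed Formation Control with Distance and Area Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Liu, de Queiroz, Zhang, and Khaledyan on distance and area-based control of planar single-integrator agents over an acyclic leader-first-follower graph. The theorem gives stability of, and convergence to, the desired formation when the first two agents start apart, every desired triangle meets an edge-length condition, and the area gains exceed a threshold. We show that every incorrect equilibrium of a follower with correctly placed neighbors lies on one ellipse, and we then treat all agents at once by a limit set argument. The proof covers all gains admitted by the original theorem. It also yields an exponential rate and, under the same edge-length condition, a closed-form sufficient gain.

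## I. Introduction

Formation control asks a group of mobile agents to arrange themselves in a given shape. Controllers that regulate inter-agent distances are attractive because the agents need no common coordinate frame [1]. However, distances cannot distinguish a triangle from its mirror image, so such controllers may settle on a flipped formation [2].

Several works address this ambiguity. Anderson et al. [3] added a signed area error to the potential function and studied three and four agents. Sugie et al. [4] used this potential in hierarchical formations of equilateral triangles. Liu et al. [5] (see also [6]) treated directed formations of any size whose triangles satisfy an edge-length condition. Cao et al. [7] obtained almost-global convergence for arbitrary triangles at one particular gain. Sugie et al. [8] found the exact gain range for isosceles triangles, and analyzed general triangles in the limit of infinite gain. Gain tuning can also be avoided by changing the control law, as in [9].

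The proof in [5] treats isosceles and non-isosceles triangles separately. The first case splits into several subcases. The second eliminates a variable, factors a quintic, and examines the 16-term discriminant of the remaining quartic as a polynomial in the gain. The agents are then connected by local input-to-state stability results, and a lemma on quadrilaterals identifies the limit shape.

Our aim is to prove the main theorem of [5], at full strength, without these steps. The key is a one-line identity that places every incorrect equilibrium of a follower, with its neighbors at their targets, on an ellipse. Requiring this ellipse to be empty gives the edge-length condition of [5], its isosceles gain bound, and a closed-form bound for the other triangles, all at once. Convergence from every initial condition with the first two agents apart then follows by maximizing each potential over the limit set. Only two textbook facts about differential equations are quoted.

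The controller is that of [5], with the potential of [3]. The coordinates in Step 2 below are those of [4], [5], [8], and the equilibrium equations (9) appear in [8]. Combining boundedness with limit sets is a standard approach to cascades (cf. [4], [10]). To our knowledge, the ellipse identity and the resulting bound for non-isosceles triangles are new. We did not have the full texts of [6] and [7], and our account of [7] follows [8].

## II. Background Material

### A. Frameworks and Signed Area

A framework $F=(G,p)$ consists of a directed graph $G$ on $\{1,\dots,N\}$ and positions $p=[p_1,\dots,p_N]$, $p_i\in\mathbb R^2$. We write $\tilde p_{ji}=p_j-p_i$. The signed area of the triangle $i,j,k$ is

$$S_{ijk}=\tfrac12\,\tilde p_{ki}^{\top}J\,\tilde p_{kj},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Rotations and translations preserve distances and signed areas.

### B. Quartic Polynomials

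For non-isosceles triangles, the gain hypothesis of [5] is expressed through a quartic. Given $a,b\in\mathbb R$ and $\gamma>0$, let

$$L=\gamma b-(\gamma-2)y,\qquad Q(y)=L^2(y^2+by+\gamma)+\gamma a^2y\,(2y+L).\tag{1}$$

Up to scaling, $Q$ is the polynomial of [5, Corollary 1]; see Appendix B.

**Definition 1.** A number $\underline\gamma$ is a *threshold* for $(a,b)$ if $Q$ has no real root whenever $\gamma>\underline\gamma$ and $\gamma\ne2$.

This is the property for which $\underline\gamma$ is constructed in [5]. The definition covers both that number and the bound $\max\{\underline\gamma,2\}$ also used there. The next lemma shows that thresholds exist and deals with the value $\gamma=2$. It serves only to match the wording of [5] and is not used in the proof of Theorem 1.

**Lemma 1.** Let $0<|a|<2\sqrt2$, $b\neq0$, and $\gamma_0=2b^2/(8-a^2)$. Then $\gamma_0$ is a threshold. Moreover, if some threshold is less than $2$, then $\gamma_0<2$.

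*Proof:* See Appendix A.

### C. Stability Results

Consider $\dot x=f(x)$, where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable.

**Lemma 2** ([11, Lemma 4.1]). If a solution is bounded for $t\ge0$, then its positive limit set $\Omega$ is nonempty, compact, and invariant in both time directions, and the solution approaches $\Omega$ as $t\to\infty$.

**Lemma 3** ([11, Corollary 4.3]). An equilibrium is locally exponentially stable if all eigenvalues of the Jacobian of $f$ at that point have negative real part.

## III. Problem Statement

We use the setting of [5]. There are $N\ge2$ agents with dynamics $\dot p_i=u_i$. The desired formation is $F^*=(G^*,p^*)$, with distances $d_{ji}=\|p_j^*-p_i^*\|>0$ for $i\ne j$ and signed areas $S^*_{ijk}$. The actual formation is $F(t)=(G^*,p(t))$. The graph obeys two conditions.

**Condition 1.** Agent 1 (the leader) has no outgoing edge, agent 2 (the first follower) has one, and each agent $k\ge3$ (an ordinary follower) has two.

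**Condition 2.** Every edge points from the larger index to the smaller.

Whenever $k\ge3$ is under discussion, $i<j<k$ denote the two agents to which it points. They need not be adjacent to each other.

The distance error of an edge $(k,l)$ and the area error of an ordinary follower $k$ are

$$z_{kl}=\|\tilde p_{kl}\|^2-d_{kl}^2,\qquad \tilde S_{ijk}=S_{ijk}-S^*_{ijk}.$$

We stack all of them in the vector $e=[z,\tilde S]$.

The objective is to make $e=0$ asymptotically stable and to drive $F(t)$ to the set $\mathrm{SCgt}(F^*)$ of frameworks strongly congruent to $F^*$. The latter means that

$$\|p_l(t)-p_m(t)\|\to d_{lm}\ \text{ for all } l\ne m,\qquad \tilde S(t)\to0.\tag{2}$$

## IV. Control Law Formulation

For gains $\alpha_k,\beta_k>0$, the potential of an ordinary follower is

$$V_k=\frac{\alpha_k}{4}\left(z_{ki}^2+z_{kj}^2\right)+\beta_k\tilde S_{ijk}^2,\tag{3}$$

and the control law of [5] is

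$$\begin{aligned}u_1&=0,\qquad u_2=-\alpha_2z_{21}\tilde p_{21},\\ u_k&=-\nabla_{p_k}V_k=-\alpha_k(z_{ki}\tilde p_{ki}+z_{kj}\tilde p_{kj})-\beta_k\tilde S_{ijk}J^{\top}(\tilde p_{ki}-\tilde p_{kj}),\quad k\ge3.\end{aligned}\tag{4}$$

To each ordinary follower we attach the numbers

$$a_k=\frac{d_{ki}^2-d_{kj}^2}{d_{ji}^2},\qquad b_k=\frac{4S^*_{ijk}}{d_{ji}^2},\qquad \gamma_k=\frac{\beta_k}{\alpha_k}.\tag{5}$$

**Theorem 1.** Assume Conditions 1 and 2, and let $p_1(0)\ne p_2(0)$. Suppose that each $k\ge3$ satisfies at least one of the following:

$$|a_k|<2\sqrt2\quad\text{and}\quad\gamma_k>\frac{2b_k^2}{8-a_k^2};\tag{6}$$

$$Q\text{ has no real root for }(a,b,\gamma)=(a_k,b_k,\gamma_k).\tag{7}$$

Then, under the control (4), $e=0$ is asymptotically stable, and $p(t)$ converges at an exponential rate to a rotated and translated copy of $p^*$. In particular, $F(t)\to\mathrm{SCgt}(F^*)$.

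*Proof:*

*Step 1 (the first two agents).* Rotations and translations map solutions to solutions and leave $e$ unchanged. Applying one to $p^*$ does not change the control law. We may therefore assume that both $p(0)$ and $p^*$ lie in

$$X=\{p:\ p_1=0,\ p_2=(r,0),\ r\ge0\}.$$

This set is invariant, with $\dot r=-\alpha_2r(r^2-d_{21}^2)$. Since $r(0)>0$, we have $r(t)\to d_{21}$. Thus $p_1\equiv p_1^*$ and $p_2(t)\to p_2^*$.

*Step 2 (one ordinary follower).* Fix $k\ge3$ and hold $p_i=p_i^*$, $p_j=p_j^*$. We claim that, as a function of $p_k$, *$V_k$ has $p_k^*$ as its only zero and its only critical point, and its Hessian there is positive definite.*

Drop the subscript in (5) and let $c=d_{ji}/2$. For this step only, rotate and translate the frame so that $p_i^*=(-c,0)$ and $p_j^*=(c,0)$. Then $p_k^*=c\,(a,b)$ by (5). Write $p_k=c\,(x,y)$ and

$$s=x^2+y^2-a^2-b^2 .$$

The errors are $z_{ki}=c^2[s+2(x-a)]$, $z_{kj}=c^2[s-2(x-a)]$, and $\tilde S_{ijk}=c^2(y-b)$. Hence

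$$V_k=\alpha_kc^4\left[\tfrac12s^2+2(x-a)^2+\gamma(y-b)^2\right].\tag{8}$$

The bracket vanishes only at $(a,b)$. Its Hessian there is $\nabla s\,\nabla s^{\top}+\operatorname{diag}(4,2\gamma)$, which is positive definite.

At a critical point of (8),

$$x-a=-\frac{sx}{2},\qquad y-b=-\frac{sy}{\gamma},\tag{9}$$

and therefore

$$s=(x-a)(x+a)+(y-b)(y+b)=-s\left[\frac{x(x+a)}2+\frac{y(y+b)}\gamma\right].$$

Suppose that this critical point is not $(a,b)$. Then $s\ne0$ by (9), so the point lies on the ellipse

$$1+\frac{x(x+a)}2+\frac{y(y+b)}\gamma=0.\tag{10}$$

Since $x(x+a)\ge-a^2/4$ and $y(y+b)\ge-b^2/4$, this forces $a^2/8+b^2/(4\gamma)\ge1$. So (6) fails.

Also, (9) gives $(s+2)x=2a$ and $(s+2)y=L$, whence $Lx=2ay$. Multiplying (10) by $\gamma L^2$ and replacing $Lx$ by $2ay$ gives $Q(y)=0$. So (7) fails too. This contradicts the hypothesis and proves the claim.

*Step 3 (convergence).* By (4), $u_k+2\alpha_k\|p_k\|^2p_k$ is a polynomial in $(p_i,p_j,p_k)$ of degree at most two in $p_k$. If $p_i$ and $p_j$ are defined and bounded on $[0,\infty)$, it follows that

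$$\tfrac{d}{dt}\|p_k\|^2\le-4\alpha_k\|p_k\|^4+C\left(1+\|p_k\|^3\right)$$

for some constant $C$. The right side is negative for large $\|p_k\|$, so $p_k$ is also defined and bounded on $[0,\infty)$. By induction, the whole solution is bounded. Let $\Omega$ be its positive limit set, to which Lemma 2 applies.

We show by induction on $k$ that $p_k=p_k^*$ at every point of $\Omega$. Step 1 gives this for $k=1,2$. Let $k\ge3$, and assume it for all smaller indices. Along any solution in $\Omega$, agents $i$ and $j$ rest at $p_i^*$ and $p_j^*$, so

$$\dot V_k=-\|\nabla_{p_k}V_k\|^2 .$$

Choose a point of $\Omega$ where $V_k$ attains its maximum over $\Omega$. The solution through this point stays in $\Omega$ in both time directions, so $\dot V_k=0$ there. By Step 2, this point has $p_k=p_k^*$, and the maximum is zero. Thus $V_k=0$, and hence $p_k=p_k^*$, on all of $\Omega$.

We conclude that $\Omega=\{p^*\}$. Therefore $p(t)\to p^*$, which gives (2).

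*Step 4 (stability).* Use the coordinates $(r,p_3,\dots,p_N)$ on $X$. By Condition 2, the Jacobian of the closed loop at $p^*$ is block triangular. Its diagonal blocks are $-2\alpha_2d_{21}^2$ and the matrices $-\nabla^2_{p_k}V_k(p^*)$, which are negative definite by Step 2. By Lemma 3, $p^*$ is locally exponentially stable in $X$. In particular, the convergence in Step 3 is exponential.

It remains to restate this in terms of $e$. On $X$, the continuous function $e$ vanishes only at $p^*$: first $z_{21}=0$ fixes $p_2$, and then Step 2 fixes $p_3,\dots,p_N$ in turn. The set $\{p\in X:\|e\|\le1\}$ is compact, because every agent is joined to agent 1 by a path of edges. Hence, within $X$, $e\to0$ if and only if $p\to p^*$. The asymptotic stability of $p^*$ thus carries over to $e=0$. ∎

**Corollary 1** (Theorem 1 of [5]). Assume Conditions 1 and 2, and let $p_1(0)\ne p_2(0)$. For each $k\ge3$, suppose that

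$$\left|\frac{d_{ki}^2-d_{kj}^2}{d_{ji}^2}\right|<2\sqrt2,\qquad \frac{\beta_k}{\alpha_k}>\begin{cases}\dfrac{d_{kj}^2-d_{ji}^2/4}{d_{ji}^2},&d_{ki}=d_{kj},\\[2mm] \underline\gamma_k,&d_{ki}\ne d_{kj},\end{cases}$$

where $\underline\gamma_k$ is any threshold for $(a_k,b_k)$. Then the conclusions of Theorem 1 hold.

*Proof:* If $a_k=0$, the stated bound equals $b_k^2/4$, so (6) holds. If $b_k=0$, then (6) holds for every gain. Otherwise, (7) holds by Definition 1 when $\gamma_k\ne2$, and (6) holds by Lemma 1 when $\gamma_k=2$. ∎

**Remark 1.** In terms of the desired triangle, the gain bound in (6) is

$$\frac{\beta_k}{\alpha_k}>\frac{32\,(S^*_{ijk})^2}{8d_{ji}^4-(d_{ki}^2-d_{kj}^2)^2}.$$

Geometrically, (6) places the normalized target $(a_k,b_k)$ in the region $a^2/8+b^2/(4\gamma_k)<1$. As the gain grows, these regions fill the strip $|a|<2\sqrt2$. This explains the edge-length condition of [5].

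**Remark 2.** Setting $x=0$ in (10) gives $y^2+by+\gamma=0$, and letting $\gamma\to\infty$ gives $x^2+ax+2=0$. These are the two quadratics behind the isosceles and high-gain results of [8], whose gain is $K=2\gamma$. For isosceles triangles, (6) is sharp by [8, Theorem 1]. We do not claim that it is sharp in general. Alternative (7) ensures that any smaller threshold computed as in [5] is covered as well.

**Remark 3.** Hypotheses (6) and (7) were used only to exclude a second critical point in Step 2. This exclusion is also necessary for convergence from every initial condition with $p_1(0)\ne p_2(0)$. Indeed, if agents $1,\dots,k-1$ start at their targets and agent $k$ starts at a second critical point, then none of these agents moves and $V_k$ stays positive.

## V. Conclusions

We reproved the theorem of [5] for planar single-integrator agents, under its original assumptions on the graph, the edge lengths, the gains, and the first two agents. The ellipse (10) replaces the case analysis and the discriminant computation. A maximum over the limit set, together with a triangular Jacobian, replaces the interconnection lemmas and the congruence lemma. Under the same edge-length condition, the argument also supplies a closed-form sufficient gain and an exponential rate.

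## VI. Appendix

### A. Proof of Lemma 1

Completing squares in (1), and using $(1-a^2/8)\gamma_0=b^2/4$, gives

$$Q(y)=L^2\left[\left(y+\frac b2\right)^2+\left(1-\frac{a^2}8\right)(\gamma-\gamma_0)\right]+2\gamma a^2\left(y+\frac L4\right)^2.\tag{11}$$

If $\gamma>\gamma_0$, a real root would require $L=0$ and $y=0$. But $L=\gamma b\ne0$ at $y=0$. Hence $\gamma_0$ is a threshold.

For the second assertion, suppose that $\gamma_0\ge2$. By (11),

$$Q(-b/2)=\frac{b^2}{32}\left[(3\gamma-2)^2(8-a^2)(\gamma-\gamma_0)+9\gamma a^2(\gamma-2)^2\right].$$

For $\gamma=2-\varepsilon$, the bracket is at most $-16(8-a^2)\varepsilon+O(\varepsilon^2)$, which is negative for all small $\varepsilon>0$. The leading coefficient of $Q$ is $\varepsilon^2>0$, so $Q$ has a real root. Hence no threshold is less than $2$. ∎

### B. Identification of the Quartic

With $\rho=a^2+b^2$, expanding (1) gives

$$\begin{aligned}Q(y)={}&(\gamma-2)^2y^4-b(\gamma^2-4)y^3+\gamma\left[(\gamma-2)^2+(4-\gamma)\rho\right]y^2\\&+\gamma^2b(\rho+4-2\gamma)y+\gamma^3b^2 .\end{aligned}$$

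The polynomial of [5, Corollary 1] is written in the side lengths $\delta_1=d_{ji}$, $\delta_2=d_{kj}$, $\delta_3=d_{ki}$. In the notation of Step 2, $\delta_1=2c$ and $\delta_2^2+\delta_3^2=2c^2(1+\rho)$. By Heron's formula, the square root in its coefficients equals $4c^2|b|$. Its coefficients, from the highest degree down, are therefore

$$-8c^2(\gamma-2)^2,\qquad 8c^3|b|(\gamma^2-4),\qquad -8c^4\gamma\left[(\gamma-2)^2+(4-\gamma)\rho\right],$$

$$-8c^5\gamma^2|b|(\rho+4-2\gamma),\qquad -8c^6\gamma^3b^2 .$$

Its value at $cy$ is thus $-8c^6Q(y)$ if $b\ge0$, and $-8c^6Q(-y)$ if $b<0$. So it has a real root exactly when $Q$ does.

## References

[1] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, pp. 424–440, 2015.

[2] B. D. O. Anderson, C. Yu, B. Fidan, and J. M. Hendrickx, "Rigid graph control architectures for autonomous formations," *IEEE Control Systems Magazine*, vol. 28, no. 6, pp. 48–63, 2008.

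[3] B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, and K. Sakurama, "Formation shape control with distance and area constraints," *IFAC Journal of Systems and Control*, vol. 1, pp. 2–12, 2017.

[4] T. Sugie, B. D. O. Anderson, Z. Sun, and H. Dong, "On a hierarchical control strategy for multi-agent formation without reflection," in *Proc. IEEE Conf. Decision and Control*, 2018, pp. 2023–2028.

[5] T. Liu, M. de Queiroz, P. Zhang, and M. Khaledyan, "Directed formation control of $n$ planar agents with distance and area constraints," arXiv:1901.10564, 2019.

[6] T. Liu, M. de Queiroz, P. Zhang, and M. Khaledyan, "Further results on the distance and area control of planar formations," *International Journal of Control*, vol. 94, no. 3, pp. 767–783, 2021.

[7] Y. Cao, Z. Sun, B. D. O. Anderson, and T. Sugie, "Almost global convergence for distance- and area-constrained hierarchical formations without reflection," in *Proc. IEEE Int. Conf. Control and Automation*, 2019, pp. 1534–1539.

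[8] T. Sugie, F. Tong, B. D. O. Anderson, and Z. Sun, "On global convergence of area-constrained formations of hierarchical multi-agent systems," arXiv:2009.03048, 2020.

[9] F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, and D. V. Dimarogonas, "2-D directed formation control based on bipolar coordinates," arXiv:2108.00916, 2021.

[10] E. D. Sontag, "A remark on the converging-input converging-state property," *IEEE Transactions on Automatic Control*, vol. 48, no. 2, pp. 313–314, 2003.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
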